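# The price of safely tuning diversity in regression ensembles

Claude

*Autonomous unpublished manuscript*

**Abstract**

Negative Correlation Learning (NCL) trains a regression ensemble with a diversity parameter $\lambda\in[0,1]$, where $\lambda=1$ is unregularised least squares. Reeve and Brown showed that under noise some $\lambda<1$ beats $\lambda=1$, but the better value depends on the unknown regression function. This paper determines how much of its advantage can be recovered by a *safe* tuning rule, meaning one whose risk never exceeds that of $\lambda=1$. The answer depends on two numbers read off the degrees of freedom curve: its total rise $d$ and an index $\kappa$. For $2<\kappa\le cd$, and in units of $\sigma^2/N$, the worst-case regret of the best safe rule has order

$$\min\Big\{d,\ \sqrt{d\,\log\big(e+d^{3/2}/(\kappa-2)^2\big)}\Big\},$$

against $\sqrt d$ when safety is not required. The lower bound covers all randomised rules, and an explicit rule attains it. We also prove that tuning by Stein's unbiased risk estimate is safe on every ensemble with $\kappa\ge Cd^{3/4}$, and that this threshold is optimal up to the constant. The same results hold for ridge regression.

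*Keywords:* Negative Correlation Learning, degrees of freedom, lower bounds, oracle inequalities, Stein's unbiased risk estimate, Tikhonov regularisation.

## 1. Introduction

An ensemble gains from disagreement among its members, but rewarding disagreement also makes it more sensitive to noise. Negative Correlation Learning (NCL) [13, 2] controls this balance through a single parameter $\lambda$. For members with fixed basis functions, Reeve and Brown [15] computed the degrees of freedom of NCL. They deduced that a suitable $\lambda<1$ improves on the unregularised ensemble whenever there is noise, and they proposed choosing $\lambda$ by minimising Stein's unbiased risk estimate (SURE).

Their guarantee concerns an oracle who knows the regression function, whereas their algorithm sees only the data. The natural strengthening would be a single algorithm that always improves on the unregularised ensemble and also tracks the oracle as closely as SURE does. This leads to three questions:

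- Does such an algorithm exist?
- If not, how close to the oracle can one get without ever doing worse than $\lambda=1$?
- For which ensembles does SURE already have both properties?

We establish the following.

- No such algorithm exists in general. A lower bound shows that safety can raise the regret from $\sqrt d$ to $\sqrt{d\log d}$, and as far as $d$ (Section 3).
- An explicit safe rule matches the lower bound up to an absolute constant (Section 4).
- SURE is safe once the index exceeds a constant multiple of $d^{3/4}$, and can be unsafe below that order (Section 5).
- These conclusions transfer to Tikhonov regularisation (Section 6).

## 2. Background

We observe $y_n=\mu(x_n)+\epsilon_n$ at fixed distinct points $x_1,\dots,x_N$, with independent $\mathcal N(0,\sigma^2)$ noise and known $\sigma>0$. Functions are identified with their vectors of values at these points, and $R_{\rm true}(F)=\|F-\mu\|^2/N$. The letters $c,C$ denote positive absolute constants, which may change between occurrences.

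*2.1. Negative Correlation Learning*

The ensemble has $M$ members. Member $m$ is a linear combination of $H$ fixed, linearly independent features, and $P_m$ is the orthogonal projection onto their span. The NCL fit $F_\lambda$ is the average $F=\frac1M\sum_m f_m$ at a minimiser of

$$\frac{1-\lambda}{M}\sum_{m=1}^M\|f_m-y\|^2+\lambda\|F-y\|^2 .$$

Let $\bar P=\frac1M\sum_mP_m$ have non-zero eigenvalues $p_1\le\dots\le p_r$, and put $a_q=1/p_q-1\ge0$. We assume $r>H$, since otherwise $F_\lambda$ does not depend on $\lambda$.

Stationarity gives $(1-\lambda)f_m=P_m(y-\lambda F)$, and averaging gives $((1-\lambda)I+\lambda\bar P)F=\bar Py$. Hence $F_\lambda$ multiplies the $q$th eigen-coordinate of $y$ by $1/(1+(1-\lambda)a_q)$, as in [15, Proposition 15].

*2.2. The degrees of freedom curve*

The degrees of freedom of a linear fit is the trace of its smoothing matrix, so

$$\mathrm{df}(F_\lambda)=\sum_{q=1}^r\frac1{1+(1-\lambda)a_q}.$$

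**Definition 1** (Rise and index). *The rise and the index of an ensemble are*

$$d:=\mathrm{df}(F_1)-\mathrm{df}(F_0)=r-H,\qquad \kappa:=\frac1{a_1}\sum_{q=1}^r a_q .$$

Thus $\kappa$ is the slope of the curve at $\lambda=1$, multiplied by the distance to its first pole at $1+1/a_1$. Mutually orthogonal members have $\kappa=MH$. A single, nearly exact linear dependence between members pushes $\kappa$ towards one.

Let $z=\theta+\xi\in\mathbb R^r$ be the eigen-coordinates of $y/\sigma$, so that $\xi\sim\mathcal N(0,I)$. Put

$$t=a_1(1-\lambda)\in[0,a_1],\qquad \gamma_q=\frac{a_q}{a_1},\qquad \beta_q(t)=\frac{t\gamma_q}{1+t\gamma_q},$$

and let $\Gamma$ and $B_t$ be the diagonal matrices with entries $\gamma_q$ and $\beta_q(t)$. Then $F_\lambda/\sigma$ has coordinates $z-B_tz$, and

$$\operatorname{tr}B_t\le\min\{d,t\kappa\},\qquad \frac{t}{1+t}\,\Gamma\preceq B_t\preceq t\,\Gamma. \tag{1}$$

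The reduction in squared error relative to $\lambda=1$, and its unbiased estimate, are

$$g(t)=2\xi^TB_tz-\|B_tz\|^2,\qquad \hat g(t)=2\operatorname{tr}B_t-\|B_tz\|^2 .$$

Minimising SURE is the same as maximising $\hat g$. We write $\hat t$ for the smallest global maximiser and $\hat\lambda_{\rm SURE}=1-\hat t/a_1$.

*2.3. Regret and safety*

A *tuning rule* $\hat\lambda\in[0,1]$ is any measurable function of $y$ and an independent random seed. It may depend on the features and on $\sigma$. Cross-validation is an example, as is SURE with an estimated variance.

**Definition 2** (Gain, regret and safety). *The gain of a rule and the gain of the oracle are*

$$G(\hat\lambda,\mu)=\frac N{\sigma^2}\,\mathbb E\big[R_{\rm true}(F_1)-R_{\rm true}(F_{\hat\lambda})\big],\qquad G^*(\mu)=\max_{\lambda\in[0,1]}G(\lambda,\mu).$$

*The regret of the rule is $\mathrm{Reg}(\hat\lambda)=\sup_\mu\{G^*(\mu)-G(\hat\lambda,\mu)\}$. The rule is safe if $G(\hat\lambda,\mu)\ge0$ for every $\mu$, and strictly safe if the inequality is always strict.*

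In this language, [15, Theorem 6] says that $G^*(\mu)>0$. By (1) we have $G^*\le2d$, so every safe rule has regret at most $2d$. This includes the constant rule $\lambda=1$.

*2.4. Earlier work and open questions*

Regret without safety is well understood. Let $R^*(\mu)=r-G^*(\mu)$ be the oracle's risk for estimating $\theta$. The matrices $I-B_t$ are ordered linear smoothers, so the following applies.

**Theorem 3** (Kneip [10]). *For every ensemble and every $\mu$,*

$$G^*(\mu)-G(\hat\lambda_{\rm SURE},\mu)\le C\big(1+\sqrt{R^*(\mu)}\big).$$

Bellec and Yang [1] reduce the right-hand side to a constant by averaging several fits. Neither bound implies safety, because $G^*(\mu)$ can be arbitrarily small.

Safety without regret has been studied in the ridge literature that followed Hoerl and Kennard [7]. Thisted [18], Strawderman [17], Casella [5], and Maruyama and Strawderman [14] construct ridge-type estimators that dominate least squares. The requirement that a trace exceed twice a largest eigenvalue, which here reads $\kappa>2$, comes from this work. Casella also gives necessary conditions within a class of rules. Tibshirani and Rosset [19] treat SURE for scalar shrinkage and point out the lack of a corresponding guarantee for ridge regression. Later work on NCL, such as [9], examines why $\lambda=1$ performs poorly for deep ensembles.

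We know of no earlier bound on the best regret that is compatible with safety. Optimising one risk criterion under a cap on another goes back to Hodges and Lehmann [6]. The testing step in our lower bound is in the style of Lepski [12] and Brown and Low [4]. Our logarithmic cut-off prior is borrowed from admissibility theory in two dimensions [3].

## 3. Too much caution?

For $\kappa>2$ define

$$\ell=\log\Big(e+\frac{d^{3/2}}{(\kappa-2)^2}\Big),\qquad \Psi(d,\kappa)=\min\{d,\sqrt{d\ell}\}.$$

Our main result holds for every sufficiently large architecture, including ensembles with only two members.

**Theorem 4.** *There are absolute constants $c_0,c,d_0>0$ with the following property. Suppose that $N\ge MH$, $d=(M-1)H\ge d_0$ and $2<\kappa\le c_0d$. Then there is an ensemble of $M$ members with $H$ features each, of rise $d$ and index at least $\kappa$, on which*

- *every safe tuning rule satisfies $\mathrm{Reg}(\hat\lambda)\ge c\,\Psi(d,\kappa)$;*
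- *every tuning rule satisfies $\mathrm{Reg}(\hat\lambda)\ge c\sqrt d$.*

All proofs are in the appendices. The ensemble in Theorem 4 has a degrees of freedom curve with two steps. As $\lambda$ falls from one, it first loses about $\kappa$ degrees of freedom, and only much later loses the rest.

We place a signal of squared norm close to $d$ in the first group of directions. A rule can then shrink slightly and gain about $\kappa^2/d$. Alternatively it can discard the signal in order to remove $d$ units of noise. The data reveal the value of this second option only to within $\sqrt d$. A safe rule must pay for its mistakes out of the small gain from the first option, so it has to demand strong evidence before taking the second.

The logarithm does not depend on safety being exact. For $\kappa\le\sqrt d$, a rule that is allowed to lose $d^{1/4}$ against $\lambda=1$ still has regret at least $c\sqrt{d\log d}$. This follows from Proposition 12 with $s^2=\frac15\log d$.

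## 4. Using the degrees of freedom curve to tune safely

Suppose that $\delta:=\kappa-2>0$. For an absolute constant $K\ge4$, set

$$\tau=K\sqrt{d\ell},\qquad t_*=\min\Big\{a_1,\frac{\delta}{4\kappa},\frac{\sqrt d}{\kappa}\Big\},\qquad t_0(z)=\Big(\frac1{t_*}+\frac{\|\Gamma z\|^2}{\delta}\Big)^{-1}.$$

The choice $t_0$ is a cautious shrinkage rule of the classical kind [5, 14]. We follow SURE when it promises a large gain, and use $t_0$ otherwise:

$$\hat\lambda_{\rm safe}=\begin{cases}\hat\lambda_{\rm SURE}&\text{if }\hat g(\hat t)\ge\tau,\\ 1-t_0(z)/a_1&\text{otherwise.}\end{cases}$$

**Theorem 5.** *Let $K$ be a sufficiently large absolute constant. On every ensemble with index $\kappa>2$, the rule $\hat\lambda_{\rm safe}$ is strictly safe and*

$$\mathrm{Reg}(\hat\lambda_{\rm safe})\le C\,\Psi(d,\kappa).$$

*Moreover, $G^*(\mu)-G(\hat\lambda_{\rm safe},\mu)\le C\big(\sqrt{R^*(\mu)\,\ell}+\ell\big)$ for every $\mu$.*

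Since $\Psi$ is non-increasing in $\kappa$, Theorems 4 and 5 determine the worst case over all ensembles with rise $d$ and index at least $\kappa$. Table 1 lists some regimes. Its last column also uses Theorem 6 below.

| Lower bound on the index | Best safe regret | Best unrestricted regret |
|---|---|---|
| $2<\kappa\le 2+e^{-d}$ | $d$ | $\sqrt d$ |
| $\kappa=2+e^{-x}$, with $\log d\le x\le d$ | $\sqrt{dx}$ | $\sqrt d$ |
| $3\le\kappa\le d^{\alpha}$, with fixed $\alpha<3/4$ | $\sqrt{d\log d}$ | $\sqrt d$ |
| $d^{3/4}\le\kappa\le c_0d$ | $\sqrt d$ | $\sqrt d$ |

Table 1: Worst-case regret, up to constant factors, in units of $\sigma^2/N$.

## 5. When is Stein's unbiased risk estimate safe?

The price of safety disappears when $\kappa$ reaches order $d^{3/4}$. At the same order, SURE itself becomes safe.

**Theorem 6.** *Every ensemble satisfies $\mathrm{Reg}(\hat\lambda_{\rm SURE})\le C\sqrt d$. In addition:*

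- *If $\kappa\ge Cd^{3/4}$, then $\hat\lambda_{\rm SURE}$ is strictly safe.*
- *If $N\ge MH$ and $d=(M-1)H$ is sufficiently large, then some ensemble of that architecture has index at least $cd^{3/4}$ and satisfies $G(\hat\lambda_{\rm SURE},\mu)\le-c\sqrt d$ for some $\mu$.*

The first bullet turns the oracle guarantee of [15] into a guarantee for SURE tuning. The second shows that no condition of smaller order on the index would suffice.

The condition is easy to check. If all $MH$ features are linearly independent, then $\sum_q a_q\ge r^2/H-r=Md$, so $\kappa\ge Mp_1d$. Here $Mp_1$ is the least eigenvalue of the Gram matrix of all the features, once each member's features have been orthonormalised. It is enough for this eigenvalue to exceed $Cd^{-1/4}$.

## 6. Safe tuning and Tikhonov regularisation

Consider ridge regression with a penalty $\nu\in[0,\infty]$. Let the Gram matrix of the design have non-zero eigenvalues $e_1\le\dots\le e_d$, and put $\kappa=\sum_q e_1/e_q$. Define gain, regret and safety relative to least squares, as in Definition 2.

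**Corollary 7.** *Theorems 4, 5 and 6 hold for tuning the ridge penalty, with designs of rank $d$ in place of ensembles of rise $d$.*

In particular, SURE-tuned ridge regression has strictly smaller in-sample risk than least squares for every signal, provided that $\sum_qe_1/e_q\ge Cd^{3/4}$. This is a guarantee of the kind sought in [19, Section 3.4].

## 7. Discussion

The advantage of taking $\lambda<1$ cannot in general be secured from data at the regret that SURE achieves. We have found the order of the worst-case cost in terms of two features of the degrees of freedom curve.

The lower bound applies to every method that selects a single $\lambda$, whether or not it knows $\sigma$. It does not cover averages of several NCL fits. The positive results assume a known variance and global minimisation of SURE, whereas the experiments in [15] estimate the variance and use a local search. All results concern Gaussian noise, fixed basis functions and in-sample risk, and the constants have not been optimised.

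## Appendix A. Proof of Theorem 4

Throughout this appendix $d=(M-1)H$ is sufficiently large. Fix an integer $1\le k\le d/100$ and numbers $0<\varepsilon\le d^{-4}$ and $0<\omega\le1$. Put $\eta=\sqrt\varepsilon\le d^{-2}$.

**Lemma 8.** *For all sufficiently large $A$ there is an ensemble with $r=MH$ such that $a_q=A$ for $q\le k$, $a_q=\varepsilon A$ for $k<q\le d$, and $2\sum_{q>d}a_q\le\omega$.*

*Proof.* Split the $d$ prescribed numbers $p_q=1/(1+a_q)$ into $H$ lists of length $M-1$. Append to each list the number that makes its sum one. The appended numbers tend to one as $A\to\infty$, so their values of $a_q$ tend to zero.

By Horn's theorem [8], any $M$ positive numbers with sum $M$ are the eigenvalues of the Gram matrix of $M$ unit vectors. Apply this to $M$ times each list, placing the $H$ systems of vectors in mutually orthogonal subspaces of $\mathbb R^N$. Give member $m$ the $m$th vector of every system. Its features are then orthonormal, and the non-zero spectrum of $\bar P$ is the union of the lists. $\square$

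This ensemble has index at least $k+(d-k)\varepsilon$. We consider only signals in the range of $\bar P$ with $\theta=(\vartheta,0)$, where $\vartheta\in\mathbb R^k$, and write $\rho=\|\vartheta\|$. Let $u=\vartheta+\zeta$ be the first $k$ coordinates of $z$. Everything else that a rule observes is independent of $u$, with a law that does not depend on $\vartheta$. Put

$$W=\sum_{k<q\le d}\xi_q^2,\qquad X=\|\zeta\|^2+W\sim\chi^2_d.$$

Fix a rule and let $t$ be its choice. Set $\beta=t/(1+t)$ and $\mathcal E=\{t>1/\eta\}$. Let $g^\circ$ be the contribution of the first $d$ coordinates to $g(t)$. The other coordinates contribute at most $2\sum_{q>d}a_q\xi_q^2$, so the gain $G$ of the rule satisfies $G\le\mathbb Eg^\circ+\omega$.

On $\mathcal E^c$ the coordinates $k<q\le d$ contribute at most $2\varepsilon tW\le4\eta\beta W$. Therefore

$$g^\circ\le2\beta\,\zeta^Tu-\beta^2\|u\|^2+4\eta\beta W\qquad\text{on }\mathcal E^c. \tag{2}$$

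On $\mathcal E$ we have $1-\beta\le\eta$. The squared error in the first $k$ coordinates is then

$$\|(1-\beta)\zeta-\beta\vartheta\|^2\ge(1-2\eta)\rho^2-2\eta\rho\|\zeta\|\ge(1-3\eta)\rho^2-\eta X.$$

Therefore

$$g^\circ\le(1+\eta)X-(1-3\eta)\rho^2\qquad\text{on }\mathcal E. \tag{3}$$

Define $b(\rho)=k^2/(k+\rho^2)$ and $h(\rho)=\rho^2+b(\rho)$.

**Lemma 9.** *There is an absolute constant $C_0$ such that, with $\Delta=C_0(1+k/\sqrt d)$, for large $A$ and $d/2\le\rho^2\le2d$,*

$$G^*\ge\max\{b(\rho),\,d-\rho^2-1\},\qquad G\le b(\rho)+\mathbb E[(X-h(\rho))1_{\mathcal E}]+\Delta .$$

*Proof.* Put $\beta_*=k/(k+\rho^2)$ and

$$J_*=2\beta_*\zeta^Tu-\beta_*^2\|u\|^2,\qquad Z=\zeta^Tu-\beta_*\|u\|^2 .$$

Expanding $u=\vartheta+\zeta$ gives $\mathbb EJ_*=b$, $\operatorname{Var}J_*\le8b$, $\mathbb EZ=0$ and $\operatorname{Var}Z\le2k+\rho^2$.

Coordinates with mean zero contribute non-negative gain, so the constant choice $t=k/\rho^2$ gains at least $b$. The choice $t=A$ gains at least $d-\rho^2-1$ when $A$ is large. This proves the first inequality.

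For the second, the maximum over real $\beta$ of $2\beta\zeta^Tu-\beta^2\|u\|^2$ is $J=J_*+Z^2/\|u\|^2$. The event $\|u\|<\rho/2$ has probability at most $e^{-\rho^2/8}$, and on it $|Z|/\|u\|\le\|\zeta\|+\|u\|\le2\rho$. Hence

$$\mathbb E\frac{Z^2}{\|u\|^2}\le\frac{4(2k+\rho^2)}{\rho^2}+4\rho^2e^{-\rho^2/8}\le C,$$

and so $\mathbb E|J-b|\le C(1+k/\sqrt d)$. By (2) and (3),

$$G\le\mathbb E[J1_{\mathcal E^c}]+\mathbb E[(X-\rho^2)1_{\mathcal E}]+11\eta d+\omega .$$

Replacing $J$ by $b$ gives the claim. $\square$

**Lemma 10.** *For $1\le s\le\sqrt d/25$ and $x\ge0$,*

$$\mathbb E\big[(X-d-1.9s\sqrt d-x)1_{\mathcal E}\big]\le-0.1s\sqrt d\;\mathbb P(\mathcal E)+\sqrt d\,e^{-0.7s^2-x/\sqrt d}.$$

*Proof.* It suffices to bound $\mathbb E(X-d-1.8s\sqrt d-x)_+$ by the last term. Take $\alpha=s/\sqrt d\le0.04$. Then use $v_+\le e^{\alpha v}/\alpha$ together with

$$\log\mathbb Ee^{\alpha(X-d)}\le\frac{d\alpha^2}{1-2\alpha}\le1.1s^2.\qquad\square$$

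Let $s_0\le s\le\sqrt d/25$, where $s_0\ge50$ is a sufficiently large absolute constant. On $d/2\le\rho^2\le2d$, the derivative of $h$ with respect to $\rho^2$ lies in $[0.99,1]$. Define $\rho_0$ and $\rho_1$ in this range by

$$h(\rho_0)=d+2s\sqrt d,\qquad h(\rho_1)=d-s\sqrt d/10 .$$

Then $0.99\sqrt d\le\rho_1<\rho_0\le1.1\sqrt d$, and $\rho_0-\rho_1\le2.1s/(2\cdot0.99^2)\le1.08s$.

**Lemma 11.** *Suppose that $\mathbb P_{\vartheta_0}(\mathcal E)\le e^{-0.65s^2}$ for some $\vartheta_0$ with $\rho_0\le\|\vartheta_0\|\le\rho_0+1$. Then the rule has regret at least $s\sqrt d/40$.*

*Proof.* The point $\vartheta_1=\rho_1\vartheta_0/\|\vartheta_0\|$ lies within $1.1s$ of $\vartheta_0$. If $\mathbb P_{\vartheta_1}(\mathcal E)>1/2$, the Neyman–Pearson lemma would give

$$\mathbb P_{\vartheta_0}(\mathcal E)\ge\mathbb P\big(\mathcal N(0,1)>1.1s\big)>e^{-0.65s^2}.$$

So $\mathbb P_{\vartheta_1}(\mathcal E)\le1/2$. At $\vartheta_1$, Lemma 9 now gives

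$$G^*-G\ge(d-h(\rho_1))\,\mathbb P_{\vartheta_1}(\mathcal E^c)-\mathbb E|X-d|-1-\Delta\ge\frac{s\sqrt d}{20}-C\sqrt d .$$

This is at least $s\sqrt d/40$ when $s_0$ is large. $\square$

**Proposition 12.** *For every rule and every $s_0\le s\le\sqrt d/25$, either the regret is at least $s\sqrt d/40$, or every signal with $\rho=\rho_0$ satisfies*

$$G\le b(\rho_0)+\Delta-\sqrt d\,e^{-s^2}\le C_1(1+k^2/d)-\sqrt d\,e^{-s^2},$$

*where $C_1\ge1$ is an absolute constant.*

*Proof.* If the first alternative fails, then $\mathbb P_\vartheta(\mathcal E)>e^{-0.65s^2}$ by Lemma 11. Lemmas 9 and 10 give

$$G\le b(\rho_0)+\Delta-0.1s\sqrt d\,e^{-0.65s^2}+\sqrt d\,e^{-0.7s^2}.$$

The claim follows from $s\ge50$ and $b(\rho_0)\le2k^2/d$. $\square$

Proposition 12 cannot exploit probabilities smaller than about $d^{-1/2}$. For an index very close to two we need the following sharper estimate.

**Lemma 13.** *Let $k=2$. There is a compactly supported function $\varpi:\mathbb R^2\to[0,1]$, depending only on $d,\varepsilon,s$, which vanishes for $\|\vartheta\|<\rho_0$, equals one for $\rho_0\le\|\vartheta\|\le2\sqrt d$, and for every rule satisfies*

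$$\int\varpi(\vartheta)\,\mathbb E_\vartheta[g^\circ1_{\mathcal E^c}]\,\mathrm d\vartheta\le C\sqrt{\eta d}.$$

*Proof.* Put $\Lambda=(\eta d)^{-1/2}\ge1$ and

$$\psi(\vartheta)=\Big(1-\frac1\Lambda\log_+\frac{\|\vartheta\|}{2\sqrt d}\Big)_+,\qquad \varpi=\psi^2-1_{\{\|\vartheta\|<\rho_0\}}.$$

Let $\varphi$ be the standard Gaussian density on $\mathbb R^2$, and set $m=\varpi*\varphi$ and $m_1=\psi^2*\varphi$. The difference $m_1-m$ is the Gaussian measure of a translated disc, so it is radially non-increasing. Hence $-u^T\nabla m\le\|u\|\,\|\nabla m_1\|$.

Condition on everything the rule observes except $u$. Integrate (2) over $\vartheta$, using $\int(u-\vartheta)\varphi(u-\vartheta)\varpi(\vartheta)\,\mathrm d\vartheta=-\nabla m(u)$. The resulting integrand in $u$ is

$$1_{\mathcal E^c}\big(-2\beta\,u^T\nabla m-\beta^2\|u\|^2m+4\eta\beta Wm\big)\le\frac{2\|\nabla m_1\|^2}{m}+m\min\Big\{4\eta W,\frac{8\eta^2W^2}{\|u\|^2}\Big\}.$$

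Here we split the quadratic term in half and used $0\le\beta\le1$.

For the first term, $\psi^2=\varpi$ wherever $\nabla\psi\ne0$. Cauchy–Schwarz therefore gives $\|\nabla m_1\|^2\le4m\,(\|\nabla\psi\|^2*\varphi)$. So the first term integrates to at most $8\int\|\nabla\psi\|^2=16\pi/\Lambda$.

For the second term, $\mathbb EW\le d$, $\mathbb EW^2\le d^2$ and $\eta d\le1$. Its expectation is thus at most $16\eta d\,m/(1+\|u\|^2)$. Since $1+\|\vartheta\|^2\le2(1+\|u\|^2)(1+\|u-\vartheta\|^2)$,

$$\int\frac{m(u)}{1+\|u\|^2}\,\mathrm du\le6\int\frac{\varpi(\vartheta)}{1+\|\vartheta\|^2}\,\mathrm d\vartheta\le C\Lambda .$$

The total is at most $C(1/\Lambda+\eta d\Lambda)$, as required. $\square$

*Proof of Theorem 4.* Put $\delta=\kappa-2$. In both cases below, $k\le2c_0d$ and the ensemble has index at least $\kappa$.

Apply Proposition 12 with $s=s_0$, and recall that $G^*\ge b$. Every rule has regret at least $\min\{s_0\sqrt d/40,\ \sqrt d\,e^{-s_0^2}-\Delta\}$. For small $c_0$ and large $d_0$ this is at least $c\sqrt d$, which proves the second assertion. Now let the rule be safe.

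*Case 1: $\delta>d^{-4}$.* Take $k=\lceil\kappa\rceil$, $\varepsilon=d^{-4}$ and $\omega=1$, and put

$$Q=\frac{\sqrt d}{C_1(1+k^2/d)}.$$

If $k\le\sqrt d$, then $\ell\le10\log d$ and $Q\ge\sqrt d/(2C_1)$. If $k>\sqrt d$, then $\delta\ge k/2$ and $d^{3/2}/\delta^2\le8C_1Q$. Either way, $\ell\le C\log(e+Q)$.

If $\log Q<2s_0^2$, then $\ell\le C$ and the second assertion suffices. Otherwise take $s^2=\frac12\log Q$. The second alternative of Proposition 12 would give $G\le\sqrt d\,(Q^{-1}-Q^{-1/2})<0$, contradicting safety. So the regret is at least $s\sqrt d/40\ge c\sqrt{d\ell}$.

*Case 2: $\delta\le d^{-4}$.* Take

$$k=2,\qquad \varepsilon=\frac{\delta}{d-2},\qquad s=\min\Big\{\frac{\sqrt d}{25},\sqrt{\tfrac18\log(1/\delta)}\Big\}.$$

Then $s\ge s_0$ for large $d$, and $\sqrt{\eta d}\le\delta^{1/8}\le e^{-s^2}$. Choose $\omega$ so small that $\omega\int\varpi\le e^{-s^2}$.

Write $\rho^2=\rho_0^2+x$ with $x\ge0$. Since $b(\rho_0)\le1$ and $\eta\le d^{-2}$, inequality (3) gives, on $\mathcal E$,

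$$g^\circ\le(1+\eta)\big(X-(1-4\eta)\rho^2\big)\le(1+\eta)\big(X-d-1.9s\sqrt d-x/2\big).$$

Apply Lemma 10 and integrate in polar coordinates, where the area element is $\pi\,\mathrm dx$. This yields

$$\int\varpi\,\mathbb E_\vartheta[g^\circ1_{\mathcal E}]\le-0.1s\sqrt d\int\varpi\,\mathbb P_\vartheta(\mathcal E)+Cd\,e^{-0.7s^2}.$$

Safety gives $\mathbb E_\vartheta g^\circ\ge-\omega$. Adding the bound of Lemma 13, we obtain

$$\int\varpi\,\mathbb P_\vartheta(\mathcal E)\le C\sqrt d\,e^{-0.7s^2}.$$

The annulus $\rho_0\le\|\vartheta\|\le\rho_0+1$ has area at least $\sqrt d$, and $\varpi=1$ on it. So some point of it has $\mathbb P_\vartheta(\mathcal E)\le Ce^{-0.7s^2}\le e^{-0.65s^2}$. By Lemma 11 the regret is at least $s\sqrt d/40$. As $\ell\le3\log(1/\delta)$, this is at least $c\Psi(d,\kappa)$. $\square$

## Appendix B. Proof of Theorem 5

We return to a general ensemble. Stein's identity [16] states that $\mathbb E\,\xi^Tf(z)=\mathbb E\operatorname{div}f(z)$ whenever $f$ is locally Lipschitz and $f$ and each $\partial_qf_q$ are bounded. For a rule $t=t(z)$ such that $f(z)=B_{t(z)}z$ meets these conditions, it gives

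$$\mathbb Eg(t)=\mathbb E\Big[\hat g(t)+2\sum_q\beta_q'(t)\,z_q\,\partial_qt\Big]. \tag{4}$$

Define

$$Y=\sup\{|\hat g(t)-g(t)|:\ 0\le t\le a_1,\ \|B_tz\|^2\le2d\}.$$

By (1), this supremum includes every $t$ with $\hat g(t)\ge0$, and in particular $\hat t$.

**Lemma 14.** *For $0\le v\le2d$ we have $\|(4Y-v)_+\|_{L^2}\le C\sqrt d\,e^{-cv^2/d}$.*

*Proof.* We have

$$g(t)-\hat g(t)=2\sum_q\beta_q(t)(\xi_q^2-1)+2\sum_q\beta_q(t)\theta_q\xi_q .$$

For $t\le t'$ we can write $\beta_q(t)=w_q\beta_q(t')$, where $w_q=\frac{t(1+t'\gamma_q)}{t'(1+t\gamma_q)}$ lies in $[0,1]$ and is non-increasing in $q$. Summation by parts gives, for any reals $V_q$,

$$\sup_{t\le t'}\Big|\sum_q\beta_q(t)V_q\Big|\le\max_j\Big|\sum_{q\le j}\beta_q(t')V_q\Big| .$$

For independent centred $V_q$, Doob's inequality shows that this maximum obeys the same Chernoff bounds as the full sum.

Fix $x>0$ and first take $t'=a_1$, for which $\sum_q\beta_q^2\le d$. The chi-squared Chernoff bound [11, Lemma 1] shows that, outside an event of probability $2e^{-x}$,

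$$\sup_t\Big|\sum_q\beta_q(t)(\xi_q^2-1)\Big|\le2\sqrt{dx}+2x .$$

When this holds, $\|B_t\xi\|^2\le2d+3x$ for all $t$. So $\|B_tz\|^2\le2d$ implies $\|B_t\theta\|^2\le8d+6x$. Let $t'$ now be the largest $t\le a_1$ with this last property, which is deterministic. Outside a further event of probability $2e^{-x}$,

$$\sup_{t\le t'}\Big|\sum_q\beta_q(t)\theta_q\xi_q\Big|\le\sqrt{2x(8d+6x)} .$$

It follows that $\mathbb P(4Y>v)\le4e^{-c\chi(v)}$ for all $v\ge0$, where $\chi(v)=\min\{v^2/d,v\}$. The function $\chi$ is superadditive, so

$$\mathbb E(4Y-v)_+^2\le4e^{-c\chi(v)}\int_0^\infty2x\,e^{-c\chi(x)}\,\mathrm dx\le Cd\,e^{-c\chi(v)}.$$

Finally, $\chi(v)\ge v^2/(2d)$ for $v\le2d$. $\square$

**Lemma 15.** *If $L\ge\kappa$, then $\mathbb P(\|\Gamma z\|^2\le L)^{1/2}\le9L/(L+\|\Gamma\theta\|^2)$.*

*Proof.* This is trivial if $\|\Gamma\theta\|^2\le4L$. Otherwise the event forces $\|\Gamma\xi\|\ge\|\Gamma\theta\|/2$. Apply Markov's inequality with $\mathbb E\|\Gamma\xi\|^4\le3\kappa^2$. $\square$

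**Lemma 16.** *The rule $t_0$ satisfies $-\sqrt d-Y\le g(t_0)\le2\sqrt d+Y$ and*

$$\mathbb Eg(t_0)\ge\frac{\delta^2}{2(\delta/t_*+\kappa+\|\Gamma\theta\|^2)}.$$

*Proof.* By (1), $\|B_{t_0}z\|^2\le t_0^2\|\Gamma z\|^2\le\delta t_0\le\sqrt d$ and $\operatorname{tr}B_{t_0}\le\sqrt d$. This gives the first claim.

Next, $\partial_qt_0=-2t_0^2\gamma_q^2z_q/\delta$ and $0\le\beta_q'\le1$. The terms of the sum in (4) are therefore non-positive, and they total at least $-2t_0$. Since $t_0\le\delta/(4\kappa)$,

$$\mathbb Eg(t_0)\ge\mathbb E\Big[t_0\Big(\frac{2\kappa}{1+t_0}-\delta-4\Big)\Big]\ge\frac\delta2\,\mathbb Et_0 .$$

Now apply Jensen's inequality, with $\mathbb E\|\Gamma z\|^2\le\kappa+\|\Gamma\theta\|^2$. $\square$

*Proof of Theorem 5.* Let $\mathcal A=\{z:\hat g(\hat t)\ge\tau\}$, and note that $\tau\ge4\sqrt d$.

*Safety.* If $\mathcal A$ is empty, Lemma 16 gives strict safety. Otherwise (1) gives $\tau\le2\min\{d,a_1\kappa\}$. In particular $a_1\ge\sqrt d/\kappa$, so $\delta/t_*\le4\kappa+\kappa^2/\sqrt d$. Put $L=d+\kappa^2/\sqrt d\ge\kappa$. Lemma 16 yields

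$$\mathbb Eg(t_0)\ge\frac{\delta^2}{12(L+\|\Gamma\theta\|^2)}. \tag{5}$$

On $\mathcal A$ we have $\|\Gamma z\|^2\le8L$. Indeed, if $\hat t\ge1$, then (1) gives $\|\Gamma z\|^2\le8d$. If $\hat t<1$, it gives

$$\tau\le2\hat t\kappa-\hat t^{\,2}\|\Gamma z\|^2/4\le4\kappa^2/\|\Gamma z\|^2.$$

On $\mathcal A$ we also have $g(t_0)-g(\hat t)\le2\sqrt d+2Y-\tau\le(4Y-\tau)/2$. Cauchy–Schwarz and Lemmas 14 and 15 give

$$\mathbb E\big[(g(t_0)-g(\hat t))1_{\mathcal A}\big]\le\frac{C\sqrt d\,L\,e^{-cK^2\ell}}{L+\|\Gamma\theta\|^2}. \tag{6}$$

Now $\sqrt d\,L=d^{3/2}+\kappa^2\le d^{3/2}+8+2\delta^2\le9\delta^2e^{\ell}$, and $\ell\ge1$. For a large absolute $K$, the right-hand side of (6) is therefore at most half that of (5). So the gain is strictly positive.

*Regret.* On $\mathcal A$ the realised gain is at least $\hat g(\hat t)-Y$. Off $\mathcal A$ it is at least $-\sqrt d-Y\ge\hat g(\hat t)-\tau-\sqrt d-Y$. Since $\mathbb E\hat g(\hat t)\ge G^*$ and $\mathbb EY\le C\sqrt d$, the regret is at most $\tau+C\sqrt d$. By safety it is also at most $2d$. This proves the bound $C\Psi(d,\kappa)$.

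*The bound in terms of $R^*$.* If $\tau>d/4$, then $2d\le C\ell$. If $G^*\le d/2$, then $R^*\ge d/2$. In both cases the claim follows from the previous paragraph.

In the remaining case, let $t^\dagger$ be the oracle's choice. Its gain is non-negative, so $\|B_{t^\dagger}\theta\|^2\le2d$ and $\operatorname{Var}\hat g(t^\dagger)\le10d$. Chebyshev's inequality gives $\mathbb P(\mathcal A^c)\le160/d$. Hence

$$G(\hat\lambda_{\rm SURE},\mu)-G(\hat\lambda_{\rm safe},\mu)\le\mathbb E\big[(\tau+\sqrt d+2Y)1_{\mathcal A^c}\big]\le C,$$

and Theorem 3 completes the proof. $\square$

## Appendix C. Proof of Theorem 6

**Lemma 17.** *The function $\hat g$ has a unique maximiser $\tilde t$ on $[0,t_1]$, where $t_1=\min\{a_1,1/4\}$. It satisfies $\tilde t\ge\min\{t_1,\kappa/(2\|\Gamma z\|^2)\}$. If $\kappa\ge80$, then $\mathbb Eg(\tilde t)\ge\frac\kappa2\mathbb E\tilde t$.*

*Proof.* We have $\hat g'/2=\sum_q\beta_q'(1-\beta_qz_q^2)$ and $\beta_q\beta_q''=-2t\gamma_q(\beta_q')^2$. For $t\le1/4$ we also have $-\beta_1''\ge1$, so

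$$D:=-\frac{\hat g''}2=\sum_q\big[-\beta_q''+(1-2t\gamma_q)(\beta_q')^2z_q^2\big]\ge1+\frac12\sum_q(\beta_q')^2z_q^2 .$$

By this strong concavity, $\tilde t$ is unique and locally Lipschitz in $z$. It is positive because $\hat g'(0)=2\kappa$.

If $\tilde t<t_1$, the first-order condition gives

$$\kappa/2\le\sum_q\beta_q'=\sum_q\beta_q\beta_q'z_q^2\le\tilde t\,\|\Gamma z\|^2,$$

which is the stated lower bound. Implicit differentiation gives $\partial_q\tilde t=-2\beta_q\beta_q'z_q/D$. Since $\beta_q\le\tilde t$, the terms of the sum in (4) are non-positive and total at least $-4\tilde t$. On the set $\{\tilde t=t_1\}$ they vanish almost everywhere.

In all cases $\hat g'(\tilde t)\ge0$. Multiply this by $\tilde t$, and use $t\beta_q'=\beta_q(1-\beta_q)$ and $\beta_q\le1/5$. The result is $\frac45\|B_{\tilde t}z\|^2\le\operatorname{tr}B_{\tilde t}$. Thus

$$\hat g(\tilde t)\ge\tfrac34\operatorname{tr}B_{\tilde t}\ge\tfrac35\kappa\tilde t,$$

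and (4) gives $\mathbb Eg(\tilde t)\ge(\frac35\kappa-8)\mathbb E\tilde t\ge\frac\kappa2\mathbb E\tilde t$. $\square$

*Proof of Theorem 6.* By Lemma 14, $\mathbb Eg(\hat t)\ge\mathbb E\hat g(\hat t)-\mathbb EY\ge G^*-C_2\sqrt d$ for an absolute constant $C_2$. This is the regret bound.

For the first bullet we may assume $\kappa\ge80$. If $a_1\le1/4$, then $\hat t=\tilde t$ and Lemma 17 gives strict safety. Otherwise $d\ge\operatorname{tr}B_{1/4}\ge\kappa/5$ and $\tilde t\ge\kappa/(4\kappa+2\|\Gamma z\|^2)$. Lemma 17 and Jensen's inequality give

$$\mathbb Eg(\tilde t)\ge\frac{\kappa^2}{60(d+\|\Gamma\theta\|^2)}.$$

If $\hat t\ne\tilde t$, then $\hat t>1/4$, and (1) gives $\|\Gamma z\|^2\le50d$. Also $\hat g(\hat t)\ge\hat g(\tilde t)\ge0$, so $g(\tilde t)-g(\hat t)\le2Y$. Cauchy–Schwarz and Lemmas 14 and 15 now yield

$$\mathbb Eg(\hat t)\ge\frac{\kappa^2/60-Cd^{3/2}}{d+\|\Gamma\theta\|^2}.$$

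This is positive once $\kappa$ exceeds a large multiple of $d^{3/4}$.

For the second bullet, put $s=\max\{s_0,41C_2\}$. Use the ensemble of Lemma 8 with $k=\lceil c_1d^{3/4}\rceil$, $\varepsilon=d^{-4}$ and $\omega=1$. The regret bound excludes the first alternative of Proposition 12. For small $c_1$ and large $d$, the second alternative gives $G\le-\frac12e^{-s^2}\sqrt d$. $\square$

## Appendix D. Proof of Corollary 7

Put $t=\nu/e_1$ and $\gamma_q=e_1/e_q$. In the left singular basis of the design, the ridge fit divided by $\sigma$ is $z-B_tz$, and (1) holds with $r=d$.

Appendices B and C use $a_1$ only as the right endpoint of the range of $t$. They therefore apply with $a_1=\infty$ and $B_\infty=I$, taking $w_q=\beta_q(t)$ when $t'=\infty$ in Lemma 14.

For the lower bounds, replace Lemma 8 by a design with $e_q=1$ for $q\le k$ and $e_q=1/\varepsilon$ for $k<q\le d$. There are no further coordinates, and $t=\infty$ replaces $t=A$ in Lemma 9. The rest of Appendix A is unchanged. $\square$
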